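# Exact convergence rate of primal-dual dynamics for equality constrained strongly convex problems under a singular value criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the worst-case exponential rate of primal-dual gradient flow dynamics for a given linear equality constraint and $m$-strongly convex objectives with $L$-Lipschitz gradients, $L>m$. We determine this rate exactly whenever an explicit sum over the distinct singular values of the constraint matrix is at most $10^{-3}$. A quadratic objective is then the worst case. The criterion is tight up to its constant: in the regime of fast dual dynamics, the rate is strictly smaller if every singular value is repeated and the sum is at least $5/4$. It follows that, for every constraint matrix, the best possible worst-case rate is attained at a finite ratio of the dual and primal time scales. Moreover, our formula is exact for all time scales if the rank is at most $10^{-3}\cosh(\pi\sqrt{(L/m-1)/2})$. This rank threshold is sharp up to an absolute factor.

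**Index Terms**—Convex optimization, exponential stability, primal-dual methods, Zames–Falb multipliers.

## I. INTRODUCTION

Consider the problem

$$\underset{x}{\text{minimize}}\ \ f(x)\qquad\text{subject to}\ \ Ex-q=0 \tag{1}$$

with $f:\mathbb R^n\to\mathbb R$, $E\in\mathbb R^{d\times n}$, and $q\in\mathbb R^d$. Descent in $x$ and ascent in $y$ on the Lagrangian $f(x)+y^T(Ex-q)$ give the Primal-Dual (PD) gradient flow dynamics

$$\dot x=-\alpha_1(\nabla f(x)+E^Ty),\qquad \dot y=\alpha_2(Ex-q) \tag{2}$$

with time scales $\alpha_1,\alpha_2>0$. For given $E$, $\alpha_1$, and $\alpha_2$, we seek the exact worst-case convergence rate of (2) over all $m$-strongly convex $f$ with an $L$-Lipschitz gradient.

These dynamics go back to [2]. Global exponential stability was proved in [3] for full row rank $E$ and in [4] without a rank assumption. Contraction estimates appear in [5], [6], and extensions to other problem classes in [7], [8]. For discrete-time PD methods, [9] computes rate bounds numerically from interpolation inequalities.

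The closest result is that of Ozaslan and Jovanović [1, Theorem 1]. Let $\underline\sigma$ be the smallest nonzero singular value of $E$. For $\alpha_2/\alpha_1\le mL/(4\underline\sigma^2)$, they give an explicit tight rate. For larger ratios, they give a guaranteed rate that lies between $\alpha_1m/4$ and $\alpha_1m/2$. When $L>m$, their sector-bound analysis reaches $\alpha_1m/2$ only in the limit $\alpha_2/\alpha_1\to\infty$. The rate suggested by quadratic objectives, denoted by $\rho_{\rm q}$ below, was obtained by Niederländer [10, Section 4] under additional hypotheses. These include twice differentiability and an inequality between the Hessian and the Bregman distance of $f$.

In this paper, we show that $\rho_{\rm q}$ is the exact rate for the whole function class if a sum over the singular values of $E$ is small, and that it can fail to be exact if the sum is large. The sum is small for every matrix once $\alpha_2/\alpha_1$ passes a finite threshold. It is small for all time scales unless the rank exceeds a threshold that is exponential in $\sqrt{L/m}$.

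We use the noncausal multipliers of O'Shea [11] and Zames and Falb [12], including the factorization argument of [12]. Such multipliers were adapted to exponential rates in [13]–[15]. Our slow trajectories are sums of planar spirals realized by convex interpolation [16], as in the analysis of Nesterov's method by Pokutta and Stellato [17]. Their weights come from a classical extrapolation device for analytic functions; see [18]. The new ingredient is a Blaschke product built from the singular values of $E$. It yields an explicit multiplier when the sum is small and a slow trajectory when the sum is large.

Section II defines the worst-case rate, Section III states the results, and Section IV proves them. Section V gives examples, and Section VI concludes.

*Notation:* The range of $E$ is $\mathcal R(E)$, the Euclidean norm is $\|\cdot\|$, and $j^2=-1$. We write $\hat h(s)=\int_{\mathbb R}h(t)e^{-st}dt$ and identify a causal convolution operator with its transfer function.

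## II. BACKGROUND

If (1) is feasible and $f$ is strongly convex, the minimizer $x^*$ is unique. The optimal dual variables are the solutions of $E^Ty=-\nabla f(x^*)$. Let $\bar y^*$ be the one closest to $y(0)$. Since $\dot y\in\mathcal R(E)$, we have $y(t)-\bar y^*\in\mathcal R(E)$ for all $t$. We measure the error by

$$\psi(t):=\big(\|x(t)-x^*\|^2/\alpha_1+\|y(t)-\bar y^*\|^2/\alpha_2\big)^{1/2}.$$

The *worst-case rate* $\rho^\star$ is the supremum of all $\rho$ with the following property: for every $m$-strongly convex $f$ with an $L$-Lipschitz gradient, there is a constant $c$ such that all solutions of (2) satisfy

$$\psi(t)\le c\,e^{-\rho t}\psi(0),\qquad t\ge0. \tag{3}$$

Let $\gamma:=(2mL-m^2)/(4\underline\sigma^2)$ and

$$\rho_{\rm q}:=\begin{cases}\dfrac{\alpha_1m}{2}, & \dfrac{\alpha_2}{\alpha_1}\ge\gamma\\[3mm] \dfrac{\alpha_1L}{2}\left(1-\sqrt{1-\dfrac{4\underline\sigma^2\alpha_2}{L^2\alpha_1}}\right), & \dfrac{\alpha_2}{\alpha_1}\le\gamma.\end{cases} \tag{4}$$

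Equivalently, $\rho_{\rm q}$ is the largest $\rho\le\alpha_1m/2$ such that

$$\rho(\alpha_1L-\rho)\le\alpha_1\alpha_2\underline\sigma^2. \tag{5}$$

For $f(x)=\mu\|x\|^2/2$, the roots of $\lambda^2+\alpha_1\mu\lambda+\alpha_1\alpha_2\underline\sigma^2$ are eigenvalues of the error dynamics. Taking $\mu=m$ in the first case of (4) and $\mu=L$ in the second gives

$$\rho^\star\le\rho_{\rm q}. \tag{6}$$

## III. MAIN RESULTS

*Assumption 1:* The matrix $E$ is nonzero, $q\in\mathcal R(E)$, and $f$ is $m$-strongly convex with an $L$-Lipschitz gradient, where $m>0$ and $\kappa:=L/m>1$.

Let $\sigma_1>\dots>\sigma_k=\underline\sigma$ be the *distinct* nonzero singular values of $E$, so that $k\le\operatorname{rank}E$. Define

$$\beta:=\sum_{i=1}^k\operatorname{sech}\left(\frac\pi2\sqrt{\frac{\alpha_1\alpha_2\sigma_i^2}{\rho_{\rm q}^2}-1}\right). \tag{7}$$

By (5), each radicand is at least $2\kappa-2$. Let $\beta_2$ be the same sum restricted to the singular values of multiplicity at least two.

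**Theorem 1.** Let Assumption 1 hold.

(a) If $\beta\le10^{-3}$, then $\rho^\star=\rho_{\rm q}$. Moreover, (3) holds with $\rho=\rho_{\rm q}$ and $c=C_0\sqrt{\alpha_1L/\rho_{\rm q}}$, where $C_0$ is an absolute constant.

(b) If $\kappa\ge9$, then for every $E$ and all time scales,
$$\min\{\rho_{\rm q},\,(1-e^{-\kappa})\alpha_1m/2\}\le\rho^\star\le\rho_{\rm q}.$$
In particular, $\rho^\star=\rho_{\rm q}$ if $\alpha_2/\alpha_1\le(1-e^{-\kappa})\gamma$.

(c) If $\alpha_2/\alpha_1\ge\gamma$ and $\beta_2\ge5/4$, then $\rho^\star<\rho_{\rm q}$.

Parts (a) and (c) are the main result. For $\alpha_2/\alpha_1\ge\gamma$ and matrices whose singular values are all repeated, such as $E_0\otimes I_2$, they give a sufficient and a necessary condition for $\rho^\star=\alpha_1m/2$. The two conditions differ only by an absolute factor. Part (b) is a by-product of the same multiplier, and we have not optimized it.

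The first corollary determines how large the rank can be before (4) ceases to be exact.

**Corollary 1.** Let Assumption 1 hold and let $\Omega:=\cosh(\pi\sqrt{(\kappa-1)/2})$. If $k\le10^{-3}\Omega$, then $\rho^\star=\rho_{\rm q}$ for all $\alpha_1,\alpha_2>0$. Conversely, there are matrices of rank at most $2.5\,\Omega+2$, with $\sigma_1/\underline\sigma$ arbitrarily close to one, for which $\rho^\star<\rho_{\rm q}$ at $\alpha_2/\alpha_1=\gamma$.

The second corollary applies to every constraint matrix and every $\kappa>1$.

**Corollary 2.** Let Assumption 1 hold. Then $\rho^\star=\alpha_1m/2$ whenever

$$\frac{\alpha_2}{\alpha_1}\ge\frac{m^2}{4\underline\sigma^2}\max\Big\{2\kappa-1,\ 1+\frac4{\pi^2}\ln^2(2000k)\Big\}. \tag{8}$$

Conversely, let $r\ge4$ be an integer, and suppose that (8) fails when $2000k$ is replaced by $r/4$. Then $\rho^\star<\alpha_1m/2$ for some matrix of rank at most $r$ with smallest nonzero singular value $\underline\sigma$.

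Under (8), the interval $[\alpha_1m/4,\alpha_1m/2]$ in [1, Theorem 1] is therefore replaced by its upper endpoint. In particular, the strict inequality $\rho<\alpha_1m/2$ found for finite $\alpha_2$ in [1, Section IV-D] is a limitation of the sector bound and need not hold for the dynamics. Neither (8) nor the constant in Theorem 1(a) involves the condition number of $E$.

## IV. PROOF OF MAIN THEOREM

Fix $\rho\in(0,\rho_{\rm q}]$ and $\delta\in[0,\alpha_1m/\rho-2]$. We use $\rho t$ as the time variable and set

$$\tilde x=\frac{x-x^*}{\sqrt{\alpha_1}},\qquad \tilde y=\frac{y-\bar y^*}{\sqrt{\alpha_2}},\qquad S=\frac{\sqrt{\alpha_1\alpha_2}}{\rho}E,\qquad \ell=\frac{\alpha_1L}{\rho}-2,$$

$$F(\tilde x)=\frac{f(x)-f(x^*)-\nabla f(x^*)^T(x-x^*)}{\rho}-\frac{2+\delta}2\|\tilde x\|^2.$$

The function $F$ is convex, its gradient is $(\ell-\delta)$-Lipschitz, and both $F$ and $\nabla F$ vanish at the origin. Every such $F$ arises from an admissible $f$. Dropping tildes, we obtain

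$$\dot x=-(2+\delta)x-S^Ty-u,\qquad\dot y=Sx,\qquad u=\nabla F(x), \tag{9}$$

with $y\in\mathcal R(S)$ and $\psi^2=\|x\|^2+\|y\|^2$. Since $x^Tu\ge0$,

$$\tfrac{d}{dt}\psi^2\le-4\|x\|^2=-4\psi^2+4\|y\|^2. \tag{10}$$

Let $\mu_i=\sqrt{\alpha_1\alpha_2}\,\sigma_i/\rho$ and $\omega_i=\sqrt{\mu_i^2-1}$. By (5),

$$\omega_i^2\ge\ell\ge2\kappa-2, \tag{11}$$

and the first inequality is strict if $\rho<\rho_{\rm q}$.

Put $(X,Y,U)=e^t(x,y,u)$ and $Z=(\ell-\delta)X-U$. For vectors in $\mathbb R^n$, the subscript $i\ge1$ denotes orthogonal projection onto the eigenspace of $S^TS$ for $\mu_i^2$, and the subscript $0$ denotes projection onto its null space. Define $Y_i:=(S^TY)_i/\mu_i$. Then $\|Y\|^2=\sum_{i\ge1}\|Y_i\|^2$ and

$$\dot X_i=-(1+\delta)X_i-\mu_iY_i-U_i,\qquad \dot Y_i=Y_i+\mu_iX_i,\qquad \dot X_0=-(1+\delta)X_0-U_0. \tag{12}$$

Let $(X^\circ,Y^\circ)$ be the solution of (12) with the same initial state and $U=0$. Then

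$$Z_i=(\ell-\delta)X_i^\circ-H_iU_i,\qquad H_i(s)=\frac{s^2+\omega_i^2+\ell(s-1)}{s^2+\omega_i^2+\delta(s-1)}. \tag{13}$$

This includes $i=0$ if we set $\omega_0^2:=-1$ and cancel the factor $s-1$.

For $\delta=0$ and $i\ge1$, $H_i$ has poles at $\pm j\omega_i$, so a common multiplier must have exactly the right phase at each of these frequencies. We construct it in Section IV-A and derive the associated integral inequality in Section IV-B. Sections IV-C to IV-E prove the three parts of the theorem, and Section IV-F proves the corollaries.

### A. Construction of the multiplier

Let $a=\pi/2$. For a finite, possibly empty, set of frequencies $\omega_i>0$, define

$$b_i=\cosh a\omega_i,\qquad B(\omega)=\prod_i\frac{b_i-\cosh a\omega}{b_i+\cosh a\omega}. \tag{14}$$

In the strip $|\operatorname{Im}\omega|\le1$ we have $\operatorname{Re}\cosh a\omega\ge0$, and $\cosh a(\xi\pm j)=\pm j\sinh a\xi$ for real $\xi$. Hence $B$ is analytic on the closed strip and satisfies $|B|\le1$ there, with equality on the boundary. Its zeros in the strip are the simple zeros $\pm\omega_i$.

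**Lemma 1.** Suppose that $\sum_i1/b_i\le10^{-3}$. There are a function $h\ge0$ with $\hat h(\pm1)\le0.97$ and a number $N\in(0,2.3)$ such that $M=1-\hat h$ satisfies, for all real $\omega$,

$$A(\omega):=\operatorname{Re}M(j\omega)\ge\frac{B(0)}N,\qquad G(\omega):=\operatorname{Re}[(1-j\omega)M(j\omega)]=\frac{e^{-\omega^2/4}B(\omega)}N. \tag{15}$$

*Proof.* Let $p$ be the inverse Fourier transform of $e^{-\omega^2/4}B(\omega)$. It is real and even. Let $p_0(t)=e^{-t^2}/\sqrt\pi$, which corresponds to $B\equiv1$. We first prove that

$$2\int_0^\infty\max\{1,t-1\}\,e^t|p-p_0|\,dt<0.33. \tag{16}$$

We have $B(\xi+j)=e^{-j\theta(\xi)}$, where $\theta=\sum_i\theta_i$ and $\theta_i=2\arctan(\sinh(a\xi)/b_i)$. Differentiation gives

$$\theta_i'=\frac{\pi b_i\cosh a\xi}{b_i^2+\sinh^2a\xi},\qquad \frac{\theta_i''}{\theta_i'}=a\tanh(a\xi)\Big(1-\frac{2\cosh^2a\xi}{b_i^2+\sinh^2a\xi}\Big)\in[-a,a].$$

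Write $\epsilon=10^{-3}$, $\mathsf c=\cosh a\xi$, and $v=e^{-j\theta}-1$. It follows that

$$|v|\le2\epsilon\mathsf c,\qquad|v'|\le\pi\epsilon\mathsf c,\qquad|v''|\le\pi^2\epsilon^2\mathsf c^2+\tfrac{\pi^2}2\epsilon\mathsf c.$$

Shift the inversion contour to $\operatorname{Im}\omega=1$. This shows that $\chi(t):=e^{t+1/2}(p-p_0)(t+\frac12)$ has Fourier transform $e^{1/4}e^{-\xi^2/4}v(\xi)$. Let $\|\cdot\|_*$ be the $L^2$ norm for the standard normal distribution of $\xi$. By Plancherel's theorem,

$$\|(\tfrac52+t^2)\chi\|_{L^2}=e^{1/4}(2\pi)^{-1/4}\big\|-v''+\xi v'+(3-\xi^2/4)v\big\|_*.$$

For an even polynomial $P$,

$$2\,\mathbb E[P(\xi)\mathsf c^2]=\mathbb EP(\xi)+e^{\pi^2/2}\,\mathbb EP(\xi+\pi),\qquad 8\,\mathbb E\,\mathsf c^4=3+4e^{\pi^2/2}+e^{2\pi^2}.$$

These identities give

$$\|\mathsf c\|_*<8.4,\qquad\|\xi\mathsf c\|_*<27.6,\qquad\|(3-\xi^2/4)\mathsf c\|_*<13.8,\qquad\|\mathsf c^2\|_*<6840.$$

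Consequently, $\|(\frac52+t^2)\chi\|_{L^2}<0.812\cdot0.224<0.182$. For $t\ge-\frac12$ we have $\max\{1,t-\frac12\}^2\le1+t^2$, and

$$\int_{-1/2}^\infty\frac{1+t^2}{(5/2+t^2)^2}\,dt\le0.1+\frac\pi4\big(2.5^{-1/2}+2.5^{-3/2}\big)<0.8.$$

By the Cauchy–Schwarz inequality, the left side of (16) is at most $2\sqrt{0.8}\cdot0.182<0.33$.

Now split $p=p_+-p_-$ into its positive and negative parts, and define

$$N=2\int_0^\infty e^tp_+(t)\,dt,\qquad Nh(\tau)=p_-(\tau)+2\cdot\mathbf 1_{\{\tau<0\}}\int_{|\tau|}^\infty e^{t-|\tau|}p_+(t)\,dt.$$

Let $I=\int_0^\infty e^{t-t^2}dt=1.7302\ldots$ By (16), $|N-2I/\sqrt\pi|<0.33$. Thus $0<N<2.3$ and $h\ge0$. For $|\operatorname{Re}s|\le1$, (16) justifies Fubini's theorem, which gives

$$NM(s)=2\int_0^\infty\Big(p_+(t)\frac{e^{st}-se^t}{1-s}-p_-(t)\cosh st\Big)dt. \tag{17}$$

At $s=1$, the fraction is understood as its limit $(1-t)e^t$.

By (17), $NG(\omega)=2\int_0^\infty p(t)\cos\omega t\,dt=e^{-\omega^2/4}B(\omega)$. Since $h\ge0$, we also have $A(\omega)\ge M(0)=B(0)/N$. This proves (15).

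Finally, $NM(-1)=\int_{\mathbb R}e^tp(t)\,dt=e^{1/4}B(j)=e^{1/4}$. At $s=1$, the integrand in (17) is a Lipschitz function of $p(t)$ with constant $\max\{1,t-1\}e^t$. Hence, by (16),

$$NM(1)\ge2\int_0^\infty(1-t)e^tp_0(t)\,dt-0.33=\frac{I-1}{\sqrt\pi}-0.33>0.08.$$

Therefore $\hat h(\pm1)\le1-0.08/2.3<0.97$. ∎

### B. A finite-horizon integral inequality

Let $\mathcal A$ be the commutative Banach algebra of causal operators $w\mapsto g_0w+g*w$, with $g_0$ and $g$ real and with norm $|g_0|+\int_0^\infty e^t|g(t)|\,dt$. Their transfer functions are bounded and analytic in $\operatorname{Re}s>-1$. From now on, $C$ denotes a positive absolute constant that may change from line to line. All signals are set to zero for $t<0$.

**Lemma 2.** Let $h\ge0$, $\hat h(\pm1)\le0.97$, and $M=1-\hat h$. Then $M(j\omega)=M_+(j\omega)M_-(-j\omega)$, where $M_\pm$ and their inverses belong to $\mathcal A$ and have norms at most $C$. Along every solution of (9),

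$$\int_0^T(M_-U)^T(M_+Z)\,dt\ge0,\qquad T\ge0. \tag{18}$$

*Proof.* The series of convolution powers $\Lambda=\sum_{l\ge1}h^{*l}/l$ satisfies

$$\int_{\mathbb R} e^{|t|}\Lambda(t)\,dt\le2\sum_{l\ge1}0.97^l/l,\qquad M=e^{-\hat\Lambda}.$$

Let $\Lambda_\pm\in\mathcal A$ have kernels $\Lambda(\pm t)$, $t>0$. Then $M_\pm=\exp(-\Lambda_\pm)$ give the factorization.

Put $z=(\ell-\delta)x-u$ and $\varphi=(\ell-\delta)F(x)-\|u\|^2/2$. We use the standard inequality for smooth convex functions [16],

$$F(x')\ge F(x)+\nabla F(x)^T(x'-x)+\frac{\|\nabla F(x')-\nabla F(x)\|^2}{2(\ell-\delta)}.$$

It gives $\varphi(t')\ge\varphi(t)+u(t)^T(z(t')-z(t))$ for all real $t,t'$. Hence

$$\Phi(\zeta):=\sup_{t\le T}\big\{\varphi(t)+u(t)^T(\zeta-z(t))\big\}$$

is convex and globally Lipschitz, and $u(t)\in\partial\Phi(z(t))$ for $t\le T$. The negative times give $\Phi\ge0=\Phi(0)$, so the conjugate $\Phi^*$ is also nonnegative.

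Let $V=\mathbf 1_{[0,T]}M_+Z$ and $\bar Z=M_+^{-1}V$. Then $\int e^t\|\bar Z\|\,dt<\infty$, and $\bar Z=Z$ up to time $T$ by causality. Put $\bar z=e^{-t}\bar Z$. Let $\bar u=u$ up to time $T$, and let $\bar u(t)$ be the least-norm element of $\partial\Phi(\bar z(t))$ afterwards. Then $\bar u$ is bounded and measurable. Set $\bar U=e^t\bar u$ and

$$I_1=\int e^{2t}\Phi^*(\bar u)\,dt\ge0,\qquad I_2=\int e^{2t}\Phi(\bar z)\,dt\ge0.$$

Fenchel's equality and inequality give

$$\int\bar U^T\bar Z\,dt=I_1+I_2<\infty,\qquad\int\bar U(t)^T\bar Z(t-\tau)\,dt\le e^{-\tau}I_1+e^\tau I_2.$$

Therefore

$$\int\bar U^T(\bar Z-h*\bar Z)\,dt\ge(1-\hat h(1))I_1+(1-\hat h(-1))I_2\ge0.$$

All these integrals converge absolutely. By the factorization, $\bar Z-h*\bar Z$ is the adjoint of $M_-$ applied to $V$. The left side thus equals $\int_0^T(M_-\bar U)^TV\,dt$, which is the integral in (18) by causality. ∎

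Set $w=M_-U$ and $R=M_+M_-^{-1}$. Substituting (13) into (18) yields

$$\sum_{i=0}^k\int_0^Tw_i^T(RH_iw_i)\,dt\le(\ell-\delta)\int_0^Tw^T(M_+X^\circ)\,dt. \tag{19}$$

Moreover,

$$R(j\omega)=\frac{M(j\omega)}{|M_-(j\omega)|^2},\qquad C^{-1}\le|M_-(j\omega)|\le C. \tag{20}$$

### C. Exact rate for small $\beta$

Take $\rho=\rho_{\rm q}$ and $\delta=0$. Then $\sum_i1/b_i=\beta\le10^{-3}$, so Lemma 1 applies to $\omega_1,\dots,\omega_k$. We have $\omega_i>4$, $B(0)\ge1-2\beta$, and $A>0.4$.

*Frequency-domain inequalities.* We claim that

$$|G(\omega)|\le A(\omega)\,|1-\omega^2/\omega_i^2|,\qquad i=1,\dots,k. \tag{21}$$

By symmetry, let $\omega\ge0$. For $\omega\le3$, the claim follows from (15), from $0\le B(\omega)\le B(0)$, and from

$$e^{-\omega^2/4}\le(1+\omega^2/4)^{-1}\le1-\omega^2/16\qquad(\omega^2\le12). \tag{22}$$

For $\omega\ge3$, put $\Delta=|\omega-\omega_i|$. The $i$th factor of $B$ equals $\tanh\frac{a(\omega_i-\omega)}2\tanh\frac{a(\omega_i+\omega)}2$, so $|B(\omega)|\le\min\{1,\Delta\}$. On the other hand,

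$$|1-\omega^2/\omega_i^2|\ge\frac{\Delta}{\omega+\Delta}\ge\frac{\min\{1,\Delta\}}{1+\omega}.$$

Since $(1+\omega)e^{-\omega^2/4}<0.43<B(0)$, this proves (21).

From (11) and (21),

$$\operatorname{Re}[MH_i](j\omega)=A-\frac{\ell G}{\omega_i^2-\omega^2}\ge0,\qquad i\ge1,\quad\omega\ne\pm\omega_i. \tag{23}$$

Also, $G\ge0$ for $|\omega|\le\omega_k$. For $|\omega|\ge\omega_k$ we have $|G|\le A/2$ and $\omega^2\ge\ell$. Hence

$$\operatorname{Re}[MH_0](j\omega)=A+\frac{\ell G}{1+\omega^2}\ge0.2. \tag{24}$$

*Left side of (19).* Let $i\ge1$. Since $G(\omega_i)=0$, (20) shows that $(j\omega_i-1)R(j\omega_i)=j\omega_ir_i$ for a real number $r_i$. Solving for $R(j\omega_i)$ and taking real parts gives

$$r_i=(1+\omega_i^{-2})\operatorname{Re}R(j\omega_i)\ge C^{-1}.$$

The singularities at $\pm j\omega_i$ of

$$D_i(s):=R(s)H_i(s)-\frac{\ell r_is}{s^2+\omega_i^2}=R(s)+\ell\,\frac{(s-1)R(s)-r_is}{s^2+\omega_i^2}$$

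are removable. Thus $D_i$ is bounded and analytic on the closed right half-plane. By (23), $\operatorname{Re}D_i(j\omega)\ge0$. Causality and Plancherel's theorem, applied to $\mathbf 1_{[0,T]}w_i$, give $\int_0^Tw_i^T(D_iw_i)\,dt\ge0$.

Define

$$\zeta_i(t)=\int_0^te^{j\omega_i(t-\tau)}w_i(\tau)\,d\tau,\qquad\zeta=(\zeta_1,\dots,\zeta_k).$$

The filter $s/(s^2+\omega_i^2)$ maps $w_i$ to $\operatorname{Re}\zeta_i$, and $\frac d{dt}\|\zeta_i\|^2=2w_i^T\operatorname{Re}\zeta_i$. Using (24) for $i=0$, we conclude that the left side of (19) is at least

$$C^{-1}\big(\ell\|\zeta(T)\|^2+\|w_0\|^2_{L^2(0,T)}\big). \tag{25}$$

*Right side of (19).* Write $\psi_0=\psi(0)$. We have $X_0^\circ(t)=e^{-t}X_0(0)$ and, for $i\ge1$,

$$\begin{aligned}X_i^\circ(t)&=X_i(0)\cos\omega_it-\omega_i^{-1}\big(X_i(0)+\mu_iY_i(0)\big)\sin\omega_it,\\ Y_i^\circ(t)&=Y_i(0)\cos\omega_it+\omega_i^{-1}\big(Y_i(0)+\mu_iX_i(0)\big)\sin\omega_it.\end{aligned}$$

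Since $1<\mu_i\le2\omega_i$, we get $\|Y^\circ\|\le C\psi_0$. We can also write $X_i^\circ=\operatorname{Re}(v_ie^{j\omega_it})$ with $\sum_i\|v_i\|^2\le C\psi_0^2$. If $g_+$ is the integrable part of the kernel of $M_+$, then

$$(M_+X_i^\circ)(t)=\operatorname{Re}\Big[v_ie^{j\omega_it}\Big(M_+(j\omega_i)-\int_t^\infty g_+(\tau)e^{-j\omega_i\tau}d\tau\Big)\Big].$$

The terms containing $M_+(j\omega_i)$ contribute at most $C\psi_0\|\zeta(T)\|$ to $\int_0^Tw^T(M_+X^\circ)\,dt$. By (10), $\psi$ is nonincreasing, so $\|u\|\le\ell\psi_0$ and $\|w(t)\|\le C\ell\psi_0e^t$. The tail terms therefore contribute at most

$$C\ell\psi_0^2\int_0^\infty e^t\int_t^\infty|g_+(\tau)|\,d\tau\,dt\le C\ell\psi_0^2.$$

Both bounds use the Cauchy–Schwarz inequality over $i$, so neither depends on $k$. The block $i=0$ contributes at most $C\psi_0\|w_0\|_{L^2(0,T)}$.

*Bound on the state.* Combining these estimates with (19) and (25) gives

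$$\ell\|\zeta(T)\|^2+\|w_0\|^2_{L^2(0,T)}\le C\big(\ell\psi_0\|\zeta(T)\|+\ell\psi_0\|w_0\|_{L^2(0,T)}+\ell^2\psi_0^2\big).$$

By Young's inequality, $\|\zeta(T)\|\le C\sqrt{1+\ell}\,\psi_0$ for every $T$.

By (12), $\ddot Y_i+\omega_i^2Y_i=-\mu_iU_i$, so

$$Y_i=Y_i^\circ-(\mu_i/\omega_i)\operatorname{Im}(M_-^{-1}\zeta_i).$$

Hence $\|y(t)\|\le C\sqrt{1+\ell}\,e^{-t}\psi_0$. Integrating (10) gives a bound of the same form for $\psi(t)$. In the original time variable, this is (3) with $\rho=\rho_{\rm q}$ and the stated constant. Together with (6), it proves part (a). ∎

### D. Arbitrary constraint matrices

Let $\kappa\ge9$, $0<\rho<\min\{\rho_{\rm q},(1-e^{-\kappa})\alpha_1m/2\}$, and $\delta=2e^{-\kappa}$. Then $\delta\le\alpha_1m/\rho-2$, and $\omega_i^2>\ell\ge16>\delta$ for $i\ge1$. All blocks of (12) are therefore Hurwitz.

Apply Lemma 1 with the empty product $B\equiv1$, so that $g:=G/A\in(0,e^{-\omega^2/4}]$. For $i\ge0$, put $\Delta=\omega_i^2-\omega^2$. Expanding (13) gives

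$$\operatorname{Re}[MH_i](j\omega)=\frac{A\,Q}{|\Delta+\delta(j\omega-1)|^2},\qquad Q=\frac\delta\ell(\Delta-\ell)^2+\ell\delta\omega^2+\Big(1-\frac\delta\ell\Big)\Delta(\Delta-\ell g).$$

The first two terms of $Q$ have a positive sum because $\omega_i^2\ne\ell$.

Suppose that the third term is negative. Then $0<\Delta<\ell g$, so $i\ge1$ and $\omega^2>\ell(1-g)$. By (22) and $\ell\ge16$, this forces $\omega^2>12$. We obtain in turn

$$g<0.05,\qquad\ell<1.06\,\omega^2,\qquad\ell g<1.06\,\omega^2e^{-\omega^2/4}<1,\qquad\omega^2>\ell-1\ge2\kappa-3.$$

The third term is consequently at least

$$-\ell^2g^2/4\ge-0.265\,e^{3/2-\kappa}\ell\omega^2>-\ell\delta\omega^2.$$

Thus $Q>0$ for all $\omega$.

Since $[MH_i](j\omega)\to1$ as $|\omega|\to\infty$, the functions $\operatorname{Re}[RH_i](j\omega)$ have a common positive lower bound. Also, the $L^2$ norm of $X^\circ$ is at most a multiple of $\psi(0)$. Hence (19) bounds $\|w\|_{L^2(0,T)}$ by a multiple of $\psi(0)$, uniformly in $T$. The same is then true of $U=M_-^{-1}w$. Because (12) is Hurwitz, $\sup_t\|(X,Y)\|$ is at most a multiple of $\psi(0)$. This proves (3) for every such $\rho$, and hence the bounds in part (b).

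Finally, $\rho_{\rm q}/\alpha_1$ is a convex function of $\alpha_2/\alpha_1\in[0,\gamma]$, with values $0$ and $m/2$ at the endpoints. So $\alpha_2/\alpha_1\le(1-e^{-\kappa})\gamma$ implies $\rho_{\rm q}\le(1-e^{-\kappa})\alpha_1m/2$, which gives the last statement of part (b). ∎

### E. Tightness of the criterion

Take $\rho=\rho_{\rm q}=\alpha_1m/2$ and $\delta=0$. In this subsection, $i$ ranges only over the repeated singular values, and $B$ is the corresponding product (14). Since $(1-t)/(1+t)\le e^{-2t}$ on $[0,1]$,

$$B(0)\le e^{-2\beta_2}\le e^{-5/2}<1/12.$$

*Step 1: A trigonometric sum that approximates a constant.* Define real weights and a function $K$ by

$$v_i=-\frac{2aB(0)}{B'(\omega_i)\sinh a\omega_i},\qquad K(\tau)=\sum_iv_i\operatorname{Re}[(1-j\omega_i)e^{-j\omega_i\tau}].$$

For $l=0,1,2$, integrate

$$(1-j\omega)(-j\omega)^le^{-j\omega\tau}\,\frac{aB(0)}{B(\omega)\sinh a\omega}$$

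around the strip $|\operatorname{Im}\omega|\le1$. The vertical sides vanish in the limit, because $|B|\to1$ and $|\sinh a\omega|$ grows exponentially. The residues at $0$ and $\pm\omega_i$ sum to $(1-K)^{(l)}(\tau)$.

On the lines $\omega=\xi\pm j$, we have $|B|=1$, $|\sinh a\omega|=\cosh a\xi$, and $|e^{-j\omega\tau}|=e^{\pm\tau}$. Hence

$$|(1-K)^{(l)}(\tau)|\le B(0)\cosh\tau\int_{\mathbb R}(4+\xi^2)^{1/2}(1+\xi^2)^{l/2}\,\frac{d\xi}{2\cosh a\xi}.$$

The probability density $1/(2\cosh a\xi)$ has second moment $1$ and fourth moment $5$. By the Cauchy–Schwarz inequality, the three integrals are at most $\sqrt5$, $\sqrt{10}$, and $\sqrt{40}$. Their sum is less than $12$, so

$$K(0)>|K'(0)|+\sup_\tau\frac{|K''(\tau)|}{\cosh\tau}. \tag{26}$$

*Step 2: A slow trajectory.* For small $\varepsilon>0$, set $\eta=1-\varepsilon^2$ and $\lambda_i=-\eta+j\nu_i$, where $\nu_i>0$ is determined by $|\lambda_i|^2=\mu_i^2-\varepsilon v_i$. Then $\nu_i\to\omega_i$ as $\varepsilon\to0$. Let

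$$g_i:=-(\lambda_i+2+\mu_i^2/\lambda_i)=-2\varepsilon^2-\varepsilon v_i/\lambda_i.$$

For each $i$, choose a plane in the right singular subspace for $\mu_i$. Identify this plane and its image under $S$ isometrically with $\mathbb C$, so that $S$ and $S^T$ act as multiplication by $\mu_i$. Define

$$x_i(t)=\frac{\mu_i}{\sqrt{\ell\varepsilon}}e^{\lambda_it},\qquad y_i=\frac{\mu_i}{\lambda_i}x_i,\qquad u_i=g_ix_i,$$

and set all other components to zero. These signals satisfy the two differential equations in (9). With $z=\ell x-u$,

$$u(t)^Tz(t-\tau)=e^{-2\eta t+\eta\tau}K_\varepsilon(\tau),\qquad K_\varepsilon(\tau)=\sum_i\operatorname{Re}[c_ie^{-j\nu_i\tau}], \tag{27}$$

where $c_i=\mu_i^2\,\overline{g_i}\,(\ell-g_i)/(\ell\varepsilon)\to v_i(1-j\omega_i)$ as $\varepsilon\to0$.

Thus $K_\varepsilon$ and its first two derivatives are uniformly bounded and converge locally uniformly to those of $K$. By (26), we can fix $\varepsilon>0$ such that

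$$K_\varepsilon(0)\ge\frac{|K_\varepsilon'(0)|}\eta+J,\qquad J:=\sup_\tau\frac{|K_\varepsilon''(\tau)|}{\eta^2\cosh\eta\tau}.$$

Taylor's formula and the inequality $|\sinh t-t|\le\cosh t-1$ now give, for all real $\tau$,

$$\begin{aligned}K_\varepsilon(\tau)&\le K_\varepsilon(0)+K_\varepsilon'(0)\tau+J(\cosh\eta\tau-1)\\&\le K_\varepsilon(0)\cosh\eta\tau+\eta^{-1}K_\varepsilon'(0)\sinh\eta\tau=I_1e^{-\eta\tau}+I_2e^{\eta\tau},\end{aligned}$$

where $I_{1,2}=(K_\varepsilon(0)\mp K_\varepsilon'(0)/\eta)/2\ge0$. By (27),

$$u(t)^Tz(t')\le I_1e^{-2\eta t}+I_2e^{-2\eta t'},\quad\text{with equality for }t'=t. \tag{28}$$

*Step 3: An objective that generates the trajectory.* On $\mathbb R^n$, define the finite convex function

$$\Psi(v)=\max\Big\{0,\ \sup_{t\ge0}\big(v^Tz(t)-I_2e^{-2\eta t}\big)\Big\}.$$

It has its minimum at the origin. By (28), $z(t)\in\partial\Psi(u(t))$ for $t\ge0$.

Let $F$ be the conjugate of the $(1/\ell)$-strongly convex function $(\Psi+\frac12\|\cdot\|^2)/\ell$. Then $F$ is convex, its gradient is $\ell$-Lipschitz, and both $F$ and $\nabla F$ vanish at the origin. Since $x(t)=(z(t)+u(t))/\ell\in\partial F^*(u(t))$, we have $u(t)=\nabla F(x(t))$.

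The trajectory therefore solves (9) for an admissible objective, and $\psi(t)=e^{-\eta t}\psi(0)\ne0$. Hence $\rho^\star\le\eta\rho_{\rm q}<\rho_{\rm q}$, which proves part (c). ∎

### F. Proofs of the corollaries

*Corollary 1.* By (11), every term of (7) is at most $1/\Omega$. Theorem 1(a) therefore applies if $k\le10^{-3}\Omega$.

At $\alpha_2/\alpha_1=\gamma$, the term for $\underline\sigma$ equals $1/\Omega$. Take $k=\lfloor5\Omega/4\rfloor+1$ distinct singular values, each of multiplicity two. If they are sufficiently close to $\underline\sigma$, then $\beta_2>5/4$ and Theorem 1(c) applies. The rank is $2k\le2.5\,\Omega+2$. ∎

*Corollary 2.* The first entry of the maximum in (8) gives $\alpha_2/\alpha_1\ge\gamma$. Then $\rho_{\rm q}=\alpha_1m/2$, and for $\rho=\rho_{\rm q}$ we have $\omega_k^2=4\underline\sigma^2\alpha_2/(m^2\alpha_1)-1$. The second entry gives $\beta\le2ke^{-a\omega_k}\le10^{-3}$, so Theorem 1(a) applies.

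For the converse, (6) settles the case $\alpha_2/\alpha_1<\gamma$. Otherwise, the term of (7) for $\underline\sigma$ exceeds $4/r$. Take $\lfloor r/2\rfloor\ge r/3$ distinct singular values of multiplicity two, sufficiently close to $\underline\sigma$. Then $\beta_2\ge4/3$, and Theorem 1(c) applies. ∎

## V. EXAMPLES

The following numbers are evaluations of the formulas above and involve no simulation.

The experiments in [1] use $m=1$, $L=10$, $\underline\sigma=0.1$, and matrices of rank $5$. Let $\alpha_1=1$. For $\alpha_2\ge250$, [1, Theorem 1] locates its guaranteed rate in $[1/4,1/2]$. Here $\gamma=475$, and our results give the following for every such matrix.

| Dual time scale | Worst-case rate | Source |
|---|---|---|
| $\alpha_2\le474.97$ | $\rho^\star=5-\sqrt{25-\alpha_2/100}$ | Theorem 1(b) |
| $474.97<\alpha_2<885$ | $0.4999<\rho^\star\le1/2$ | Theorem 1(b) |
| $\alpha_2\ge885$ | $\rho^\star=1/2$ | Corollary 2 |

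For $\kappa=100$, we have $10^{-3}\Omega>1.9\cdot10^6$. By Corollary 1, formula (4) is then exact at all time scales for every matrix of rank up to $1.9\cdot10^6$.

## VI. CONCLUSION

For smooth strongly convex objectives, we determined the exact worst-case rate of PD gradient flow dynamics whenever the singular value sum (7) is at most $10^{-3}$. The resulting thresholds on the rank and on the ratio of time scales are sharp up to absolute factors.

Some cases remain open. We have not found the best constants in the criterion, or the value of $\rho^\star$ when it is smaller than $\rho_{\rm q}$. Our slow trajectories also need repeated singular values, so we do not know whether a large $\beta$ alone forces $\rho^\star<\rho_{\rm q}$ when $\alpha_2/\alpha_1\ge\gamma$.
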